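# A sharp threshold for the $P_\dagger$-property of singular M-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix $A$ is a $P_\dagger$-matrix if it reverses the sign of no nonzero vector of its row space. This is the analogue of a P-matrix that corresponds to the Moore–Penrose inverse. By a theorem of Jeyaraman and Sivakumar, a symmetric Z-matrix is a $P_\dagger$-matrix if and only if it is an M-matrix with "property c". We determine how far this equivalence extends. It holds for every Z-matrix whose group inverse exists and satisfies $\|AA^{\#}\|\le 3$ in the spectral norm. It also holds for Z-matrices of nullity at most one, rank at most two or order at most four. All four bounds are sharp. For each rational $\kappa>3$, recognizing the $P_\dagger$-property is coNP-complete among M-matrices with "property c", nullity two and $\|AA^{\#}\|\le\kappa$. This remains true for triangular matrices, and also for Laplacians of simple digraphs.

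*MSC:* 15A09, 15B48, 68Q17, 90C33

*Keywords:* M-matrix with "property c"; $P_\dagger$-matrix; Moore–Penrose inverse; Group inverse; Digraph Laplacian; coNP-completeness

## 1. Introduction

All vectors and matrices in this article are real, and inequalities between them are entrywise. We write $\langle x,y\rangle$ for the usual inner product, $x\circ y$ for the entrywise product and $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. The range and null space of $A\in\mathbb R^{n\times n}$ are $R(A)$ and $N(A)$, and the *nullity* of $A$ is $\dim N(A)$.

We say that $A$ *reverses the sign* of $x$ if $x\circ Ax\le0$. A matrix that reverses the sign of no nonzero vector is a *P-matrix*. These are the matrices with positive principal minors, and also the matrices whose linear complementarity problems are all uniquely solvable. A matrix that reverses the sign of no nonzero nonnegative vector is *strictly semimonotone*. A *Z-matrix* is a matrix $sI-B$ with $s>0$ and $B\ge0$. It is an *M-matrix* if $s$ is at least the spectral radius $\rho(B)$. Our starting point is the following classical result.

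**Theorem 1.1.** [2,4] *For a Z-matrix $A$, the following are equivalent:*

(a) *$A$ is a P-matrix.*
(b) *$A$ has a nonnegative inverse.*
(c) *$A$ is an invertible M-matrix.*
(d) *$A$ is strictly semimonotone.*

A matrix reverses the sign of each of its null vectors. A singular version of Theorem 1.1 must therefore confine $x$ to a subspace such as a complement of $N(A)$, and there are two standard candidates [1]. The row space $R(A^T)$ is always a complement, and it is the range of the Moore–Penrose inverse $A^\dagger$. The space $R(A)$ is a complement exactly when the group inverse $A^{\#}$ exists, and it is then the range of $A^{\#}$. Accordingly, Rajesh Kannan and Sivakumar [9] call $A$ a *$P_\dagger$-matrix* if
$$x\in R(A^T),\quad x\circ Ax\le0\ \Longrightarrow\ x=0,$$
and a *$P_{\#}$-matrix* if the same implication holds with $R(A)$ in place of $R(A^T)$.

As recounted in the introduction of [5], $P_\dagger$-matrices were introduced in order to extend Theorem 1.1, but no such extension was obtained. Jeyaraman and Sivakumar [5] turned to $P_{\#}$-matrices and proved, among other things, the next result. The term "property c" is recalled in Section 2.1.

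**Theorem 1.2.** (Theorems 3.1, 3.2 and Corollary 3.2, [5]) *Let $A$ be a Z-matrix that is symmetric, or of order $2$ or $3$. Then $A$ is a $P_{\#}$-matrix if and only if $A$ is an M-matrix with "property c".*

For symmetric $A$ one has $R(A)=R(A^T)$. Thus, for symmetric Z-matrices, Theorem 1.2 also settles the original problem:
$$A\text{ is a }P_\dagger\text{-matrix}\iff A\text{ is an M-matrix with "property c".}\tag{1.1}$$

Our objective is to find where (1.1) stops being true, and whether another criterion can replace it from there on. The relevant parameter turns out to be $\|AA^{\#}\|$. For $A\neq0$ this is the secant of the largest principal angle between $R(A)$ and $R(A^T)$. It equals $1$ for the symmetric and normal matrices treated in [5].

In Theorem 3.1 we prove (1.1) for every group invertible Z-matrix with $\|AA^{\#}\|\le3$, that is, up to the angle $\arccos\frac13$. We also prove it for Z-matrices of nullity at most one or rank at most two, and hence for those of order at most four. Explicit examples show that none of these bounds can be raised.

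Theorem 3.2 shows that the failure past the threshold is severe. For every rational $\kappa>3$, it is coNP-complete to recognize $P_\dagger$-matrices among M-matrices with "property c", nullity two and $\|AA^{\#}\|\le\kappa$. So, unless $\mathrm P=\mathrm{NP}$, the $P_\dagger$-property of a Z-matrix is not equivalent to any condition that can be tested in polynomial time. This rules out criteria of the kind sought in [9], such as nonnegativity of $A^\dagger$ on $R(A)\cap\mathbb R^n_+$.

Let us mention related work. The class of $P_{\#}$-matrices is studied further in [10]. Coxson [3] proved that recognizing P-matrices is coNP-complete, and Tseng [12] did the same for strictly semimonotone and column sufficient matrices. Coxson's theorem implies hardness of the $P_\dagger$-property for unrestricted matrices. It gives nothing for Z-matrices, where Theorem 1.1 makes the P-property easy to test. A hardness result of Vlassis [13] does involve M-matrices, but it concerns the search for one in a polytope of matrices. We know of no earlier hardness result for the $P_\dagger$-property of a single Z-matrix.

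The article is organized as follows. Section 2 develops the properties of the matrix classes that we need. Section 3 contains the two main theorems, their consequences and the examples.

## 2. Matrix classes

Let $e^i$ be the $i$th standard basis vector and $e$ the vector of ones. The positive and negative parts of $x$ are $x^+$ and $x^-$, so that $x=x^+-x^-$ and $|x|=x^++x^-$. We repeatedly use the fact that, for a Z-matrix $A$,
$$u\ge0,\quad u_i=0\ \Longrightarrow\ (Au)_i\le0.\tag{2.1}$$

### 2.1. M-matrices with "property c"

An M-matrix has *"property c"* if it can be written as $sI-B$, with $s>0$ and $B\ge0$, so that the powers of $B/s$ converge. By Theorem 1 of [8], an M-matrix $A$ has this property if and only if $A^{\#}$ exists. Equivalently, the algebraic multiplicity of $0$ as an eigenvalue of $A$ equals the nullity of $A$.

When $A^{\#}$ exists, put $E=I-AA^{\#}$. This is the projection onto $N(A)$ along $R(A)$. A projection other than $0$ and $I$ has the same norm as its complementary projection [11]. Hence
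$$\|AA^{\#}\|=\|E\|\quad\text{if $A$ is singular and nonzero.}\tag{2.2}$$

The first lemma refines the computation with $|x|$ in Theorem 2.2 of [5].

**Lemma 2.1.** *If $A$ is a Z-matrix and $x\circ Ax\le0$, then $Ax^+\le0$ and $Ax^-\le0$.*

**Proof.** If $x_i\le0$, then $(Ax^+)_i\le0$ by (2.1). If $x_i>0$, then $(Ax)_i\le0$ and, by (2.1), $(Ax^-)_i\le0$. Adding these gives $(Ax^+)_i\le0$. The second assertion follows on replacing $x$ by $-x$. □

The second lemma is a matrix form of familiar facts about subharmonic functions of a Markov chain. The sets $C$ and $T$ play the roles of the recurrent and the transient states.

**Lemma 2.2.** *Let $A$ be an M-matrix with "property c". Let $C$ index the nonzero columns of $E$, and let $T$ index the zero columns. Then:*

(a) *$E\ge0$.*
(b) *If $u\ge0$ and $Au\le0$, then $Eu\ge u$, with equality on $C$.*
(c) *If $T\neq\emptyset$, the principal submatrix $A_{TT}$ is an invertible M-matrix.*

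**Proof.** (a): For $\varepsilon>0$ we have $(A+\varepsilon I)^{-1}\ge0$, by Theorem 1.1. Considering $N(A)$ and $R(A)$ separately shows that $\varepsilon(A+\varepsilon I)^{-1}\to E$ as $\varepsilon\downarrow0$.

(b): From $(A+\varepsilon I)u\le\varepsilon u$ we get $u\le\varepsilon(A+\varepsilon I)^{-1}u$, and so $u\le Eu$. The nonnegative vector $Eu-u$ is annihilated by the nonnegative matrix $E$. Hence it vanishes on $C$.

(c): Otherwise, the Perron–Frobenius theorem gives a nonzero $z\ge0$ with $A_{TT}z\le0$. Extend $z$ by zeros to a vector $u$. Then $Au\le0$ by (2.1), and (b) gives $u\le Eu=0$, a contradiction. □

### 2.2. Row monotone and strictly row semimonotone matrices

A matrix $A$ is *row monotone* [2] if $Ax\ge0$ and $x\in R(A^T)$ imply $x\ge0$. This says that $A^\dagger y\ge0$ for every nonnegative $y\in R(A)$. In analogy with [5], we call $A$ *strictly row semimonotone* if
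$$x\in R(A^T),\quad x\ge0,\quad x\circ Ax\le0\ \Longrightarrow\ x=0.$$
These are the Moore–Penrose versions of (b) and (d) in Theorem 1.1.

**Theorem 2.1.** *For a Z-matrix $A$, consider the statements:*

(a) *$A$ is row monotone.*
(b) *$A$ is a $P_\dagger$-matrix.*
(c) *$A$ is strictly row semimonotone.*
(d) *$A$ is an M-matrix with "property c".*

*Then* (a) ⟹ (b) ⟹ (c) ⟺ (d).

**Proof.** (a) ⟹ (b): Let $x\in R(A^T)$ and $x\circ Ax\le0$. Let $z$ be the orthogonal projection of $x^+$ on $R(A^T)$. By Lemma 2.1, $Az=Ax^+\le0$, and so $z\le0$. Then $\|z\|^2=\langle z,x^+\rangle\le0$, whence $Ax^+=0$. Likewise $Ax^-=0$. Thus $x\in N(A)\cap R(A^T)=\{0\}$.

(b) ⟹ (c): This is immediate from the definitions.

(c) ⟹ (d): The closed convex cone $K=\{u:u\ge0,\ Au\le0\}$ meets $R(A^T)$ only in $0$. Separate the compact convex set $\{u\in K:\langle e,u\rangle=1\}$ from $R(A^T)$. This gives $v\in N(A)$ with $\langle v,u\rangle>0$ for all nonzero $u\in K$. (If $K=\{0\}$, take $v=0$.) By Lemma 2.1, $v^-\in K$. Since $\langle v,v^-\rangle\le0$, it follows that $v\ge0$.

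Let $S$ be the support of $v$. The equation $Av=0$ forces $a_{ij}=0$ for $i\notin S$ and $j\in S$. Listing $S$ first, we have
$$A=\begin{pmatrix}sI-B_1&*\\0&sI-B_2\end{pmatrix},\qquad s>0,\quad B_1,B_2\ge0,$$
where one of the diagonal blocks may be absent.

If $s\le\rho(B_2)$, a Perron vector of $B_2$ extended by zeros lies in $K$ and is orthogonal to $v$, which is impossible. So $s>\rho(B_2)$. Next, $B_1v_S=sv_S$ with $v_S>0$, so the powers of $B_1/s$ are bounded. Hence $\rho(B_1)=s$, and $s$ is a semisimple eigenvalue of $B_1$. Therefore $A$ is an M-matrix whose nullity equals the algebraic multiplicity of $0$.

(d) ⟹ (c): Let $0\le x\in R(A^T)$ and $x\circ Ax\le0$. By Lemmas 2.1 and 2.2, $Ex\ge x$. As $Ex\in N(A)$, we get $0=\langle x,Ex\rangle\ge\|x\|^2$. □

**Remark 2.1.** The first implication cannot be reversed. For $A=\begin{pmatrix}1&-1\\0&0\end{pmatrix}$, the row space is spanned by $x=(1,-1)^T$, and $Ax=(2,0)^T$. So $A$ satisfies (b) but not (a).

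### 2.3. Matrices associated with a network

By a *network* we mean an acyclic digraph on a node set $V$ with exactly two sinks $t_1,t_2$, together with positive integer arc weights $w_{ij}$ and positive integer node masses $m_i$. We require $m_{t_1}=m_{t_2}=m_0\ge2$. Put $w_{ij}=0$ if $ij$ is not an arc, and let $\delta_i=\sum_jw_{ij}$. We attach two matrices to a network.

*The triangular matrix.* Define $\Lambda$ by $(\Lambda y)_i=\delta_iy_i-\sum_jw_{ij}y_j$, and let $D=\operatorname{diag}(\sqrt{m_i})$. The matrix $D\Lambda D^{-1}$ is upper triangular when the nodes are listed in a topological order.

*The Laplacian matrix.* This is defined when every arc $ij$ satisfies
$$w_{ij}=m_j\ \text{ if $j$ is not a sink},\qquad w_{ij}\le m_0\ \text{ if $j$ is a sink}.\tag{2.3}$$
Replace each node $i$ by a set $V_i$ of $m_i$ vertices. Put a spanning directed cycle on each of $V_{t_1}$ and $V_{t_2}$. For each arc $ij$, draw arcs from every vertex of $V_i$ to $w_{ij}$ distinct vertices of $V_j$. The result is a simple digraph. Its Laplacian is the diagonal matrix of out-degrees minus the adjacency matrix.

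Let $d$ assign a number $d_i\in[0,1]$ to each node other than the sinks. Define row vectors with two entries recursively by
$$f_{t_1}(d)=(1,0),\qquad f_{t_2}(d)=(0,1),\qquad f_i(d)=\frac{d_i}{\delta_i}\sum_jw_{ij}f_j(d).$$
Their entries are nonnegative and sum to at most $1$. The entries of $h_i=f_i(e)$ sum to exactly $1$. Define the $2\times2$ matrix
$$\Gamma(d)=\frac1{m_0}\sum_{i\in V}m_i\,h_i^Tf_i(d).$$
Describing sign reversal by parameters in $[0,1]$ is a standard device in the theory of P-matrices. Here it reduces the $P_\dagger$-property to the sign of a determinant of order two.

**Lemma 2.3.** *Let $A$ be the triangular matrix or the Laplacian matrix of a network. Then:*

(a) *$A$ is an M-matrix with "property c" and nullity two, and it is a $P_{\#}$-matrix.*
(b) *$\|E\|^2=\|\Gamma(e)\|$.*
(c) *$A$ is a $P_\dagger$-matrix if and only if $\det\Gamma(d)>0$ for all $d$.*

**Proof.** To a vector $x$ on which $A$ acts we associate $y\in\mathbb R^V$. In the triangular case $y=D^{-1}x$. In the Laplacian case $y_i$ is the mean of $x$ on $V_i$. Put $c(x)=(y_{t_1},y_{t_2})^T$. In the other direction, the *lift* of $y'\in\mathbb R^V$ is $Dy'$ in the first case, and the vector equal to $y'_i$ on $V_i$ in the second. In both cases,
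$$\langle x,\text{lift of }y'\rangle=\sum_im_iy_iy_i'.\tag{2.4}$$

The Z-matrix $A$ is block triangular. Its diagonal blocks are positive scalars, except for two which are either zero scalars or Laplacians of directed cycles. So $A$ is an M-matrix, and $0$ has algebraic multiplicity two. The lifts of the vectors $(h_ic)_{i\in V}$, with $c\in\mathbb R^2$, are null vectors, and hence they make up $N(A)$. Thus $A$ has nullity two and "property c".

Also $c(Ax)=0$ for every $x$, so comparing dimensions gives $R(A)=\{x:c(x)=0\}$. It follows that $Ex$ is the lift of $(h_ic)_{i\in V}$ with $c=c(x)$. Therefore $\|Ex\|^2=m_0\,c^T\Gamma(e)c$. The least value of $\|x\|^2$ for a given $c$ is $m_0\|c\|^2$. This proves (b).

Now suppose that $x\circ Ax\le0$. For a node $i$ other than a sink, let $\bar y_i=\delta_i^{-1}\sum_jw_{ij}y_j$. In the triangular case, $y_i(y_i-\bar y_i)\le0$, so $y_i$ lies between $0$ and $\bar y_i$.

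In the Laplacian case, summing $x_a(x_a-x_{a+1})\le0$ around either cycle gives $\sum_a(x_a-x_{a+1})^2\le0$. So $x$ is constant on each cycle. By (2.3), $(Ax)_a=\delta_i(x_a-\bar y_i)$ for $a\in V_i$ when $i$ is not a sink. Hence every such $x_a$, and therefore their mean $y_i$, lies between $0$ and $\bar y_i$.

In both cases, then, there is a $d$ with $y_i=f_i(d)c(x)$ for all $i$. Moreover, $c(x)=0$ forces $x=0$. This gives the $P_{\#}$-property and completes (a). Conversely, $A$ reverses the sign of the lift of $(f_i(d)c)_{i\in V}$ for all $d$ and $c$.

By (2.4), a vector $x$ with $y_i=f_i(d)c$ is orthogonal to $N(A)$ exactly when $\Gamma(d)c=0$. So $A$ is a $P_\dagger$-matrix if and only if every $\Gamma(d)$ is invertible. Since $\Gamma(e)$ is positive definite and $d$ ranges over a connected set, (c) follows. □

## 3. The $P_\dagger$-property of $A$

We begin with the cases in which the implication (b) ⟹ (c) of Theorem 2.1 can be reversed.

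**Theorem 3.1.** *Let $A$ be a Z-matrix that satisfies at least one of the following conditions:*

(i) *$A$ has nullity at most one.*
(ii) *$A$ has rank at most two.*
(iii) *$A^{\#}$ exists and $\|AA^{\#}\|\le3$.*

*Then the following are equivalent:*

(a) *$A$ is a $P_\dagger$-matrix.*
(b) *$A$ is an M-matrix with "property c".*
(c) *$A$ is strictly row semimonotone.*

**Proof.** By Theorem 2.1, only (b) ⟹ (a) needs a proof. Suppose that (b) holds and that $A$ reverses the sign of a nonzero $x\in R(A^T)$. We show that (i), (ii) and (iii) all fail.

Let $C$ and $T$ be as in Lemma 2.2, and put $\alpha=Ex^+$ and $\beta=Ex^-$. These are null vectors, so
$$\langle x,\alpha\rangle=\langle x,\beta\rangle=0.\tag{3.1}$$
By Lemmas 2.1 and 2.2,
$$\alpha\ge x^+,\qquad\beta\ge x^-,\qquad\alpha_C=x_C^+,\qquad\beta_C=x_C^-.\tag{3.2}$$
Since $A$ is strictly row semimonotone, $x^+$ and $x^-$ are both nonzero. Hence so are $\alpha$ and $\beta$. As $Eu$ depends only on $u_C$, both $x_C^+$ and $x_C^-$ are nonzero.

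*Failure of* (i). The vectors $\alpha_C$ and $\beta_C$ are nonzero and have disjoint supports. Thus $\alpha$ and $\beta$ are linearly independent null vectors.

*Failure of* (ii). For $j\in T$ we have $e^j\in N(E)=R(A)$. So it suffices to show that $|T|\ge3$. By (3.1) and (3.2),
$$\langle x_T,\alpha_T\rangle<0<\langle x_T,\beta_T\rangle.$$
Hence $x_T$ has a positive entry and a negative entry.

Suppose that $T=\{1,2\}$, with $x_1>0>x_2$. Then $x_1\alpha_1<|x_2|\alpha_2$ and $|x_2|\beta_2<x_1\beta_1$. So the matrix $Q$ with columns $\alpha_T,\beta_T$ has $\det Q<0$. The columns of $A_{TT}Q$ are $-A_{TC}x_C^+$ and $-A_{TC}x_C^-$, and thus $A_{TT}Q\ge0$.

Write $(Ax)_T=-\Delta x_T$, where $\Delta$ is diagonal and nonnegative. Then
$$x_T=Q'\begin{pmatrix}1\\-1\end{pmatrix},\qquad\text{where } Q'=(A_{TT}+\Delta)^{-1}A_{TT}Q.$$
By Lemma 2.2(c), both $A_{TT}$ and $A_{TT}+\Delta$ are invertible M-matrices. Hence $Q'\ge0$ and $\det Q'<0$. But $x_1>0>x_2$ says that $q'_{11}>q'_{12}$ and $q'_{22}>q'_{21}$. This gives $\det Q'>0$, a contradiction.

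*Failure of* (iii). Let $y$ equal $|x|$ on $C$ and $0$ on $T$. Then $y\ne0$ and $Ey=\alpha+\beta$. Define
$$\varphi_j=(\alpha_j+\beta_j)^2+8x_j(\alpha_j-\beta_j).$$
By (3.1), $\sum_j\varphi_j=\|Ey\|^2$. By (3.2), $\varphi_j=9x_j^2$ for $j\in C$. Thus
$$\|Ey\|^2=9\|y\|^2+\sum_{j\in T}\varphi_j.\tag{3.3}$$
We also have $-\beta_j\le x_j\le\alpha_j$, and
$$\begin{aligned}\varphi_j&=(\alpha_j-3\beta_j)^2+8(\alpha_j-\beta_j)(x_j+\beta_j)\\&=(\beta_j-3\alpha_j)^2+8(\beta_j-\alpha_j)(\alpha_j-x_j).\end{aligned}\tag{3.4}$$
Using the first line when $\alpha_j\ge\beta_j$ and the second otherwise, we see that $\varphi_j\ge0$. Hence $\|E\|\ge3$.

To get strict inequality, suppose that $\varphi_j=0$ for all $j\in T$. By (3.4), for each $j\in T$ the triple $(x_j,\alpha_j,\beta_j)$ is a nonnegative multiple of $(1,1,3)$ or of $(-1,3,1)$. Together with (3.2), this shows that for every index $j$,
$$x_j>0\ \Longrightarrow\ \alpha_j=x_j,\qquad\quad x_j=0\ \Longrightarrow\ \beta_j=0.\tag{3.5}$$

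Let $J=\{j:x_j>0\}$ and fix $j\in J$. Then
$$0\le-(Ax)_j=(A(\alpha-x))_j=\sum_{i\ne j}a_{ji}(\alpha_i-x_i).$$
Every term on the right is nonpositive, so every term is zero. If $i\notin J$ and $\beta_i>0$, then $x_i<0$ by (3.5). In that case $\alpha_i-x_i>0$, and so $a_{ji}=0$.

Let $u$ equal $\beta$ on $J$ and $0$ elsewhere. We have just shown that $(Au)_j=(A\beta)_j=0$ for $j\in J$. With (2.1), this gives $Au\le0$. By (3.2), $u$ vanishes on $C$, so Lemma 2.2 yields $u\le Eu=0$. Since $\beta_j=3x_j>0$ for $j\in J\cap T$, it follows that $J\subseteq C$.

The same argument applies to $-x$, and so $x$ is supported in $C$. Then $0=\langle x,\alpha-\beta\rangle=\|x\|^2$, a contradiction. Therefore the sum in (3.3) is positive and $\|E\|>3$. As $A$ is singular and nonzero, (2.2) gives $\|AA^{\#}\|>3$. □

A matrix of order at most four satisfies (i) or (ii). This gives the first corollary.

**Corollary 3.1.** *A Z-matrix of order at most four is a $P_\dagger$-matrix if and only if it is an M-matrix with "property c".*

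For Markov chains, condition (iii) leads to a simple test.

**Corollary 3.2.** *Let $P$ be the transition matrix of a Markov chain with $n$ states. Let $\pi$ be the long-run average distribution of the chain started from the uniform distribution. If $\pi_j\le9/n$ for all $j$, then $I-P$ is a $P_\dagger$-matrix.*

**Proof.** We may assume that $A=I-P$ is nonzero. It is a singular M-matrix with "property c" [2], and $E$ is the Cesàro limit of the powers of $P$ [7]. So $E\ge0$ has row sums $1$ and column sums $n\pi_j$. The square of $\|E\|$ is at most the product of the largest row sum and the largest column sum. Hence $\|E\|\le3$, and (2.2) and Theorem 3.1 apply. □

**Remark 3.1.** The bounds on the nullity, the rank and the order are sharp. Let
$$A=\begin{pmatrix}1&0&-4&0&-1\\0&1&0&-1&-2\\0&0&1&-1&0\\0&0&0&0&0\\0&0&0&0&0\end{pmatrix}.$$
This is an M-matrix with "property c", of order five, rank three and nullity two. Take $x=A^T(-1,1,-4,0,0)^T=(-1,1,0,3,-1)^T$. Then $Ax=-3e^3$, so $x\circ Ax=0$. Thus $A$ is not a $P_\dagger$-matrix.

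**Remark 3.2.** The constant $3$ is sharp. For $\varepsilon>0$ and $t=1/\sqrt2$, let
$$A=\begin{pmatrix}1&0&-3t/\varepsilon&0&0&-t\\0&1&0&-3t/\varepsilon&-t&0\\0&0&1&0&-\varepsilon&0\\0&0&0&1&0&-\varepsilon\\0&0&0&0&0&0\\0&0&0&0&0&0\end{pmatrix}.$$
This is an M-matrix with "property c". The nonzero columns of $E$ are $(3t,t,\varepsilon,0,1,0)^T$ and $(t,3t,0,\varepsilon,0,1)^T$. Their Gram matrix has diagonal entries $6+\varepsilon^2$ and off-diagonal entries $3$. So $\|AA^{\#}\|^2=9+\varepsilon^2$. The vector $x=(-t,t,0,0,1,-1)^T$ is orthogonal to both columns, and hence lies in $R(A^T)$. It satisfies $x\circ Ax=0$.

We now show that, just past these bounds, the $P_\dagger$-property becomes intractable. The reduction starts from the problem of deciding whether a graph $G$, with vertex set $U$ and edge set $\mathcal E$, has a clique of size $k$. This problem is NP-complete [6]. We may assume that $2\le k\le|U|$ and that $k$ is even. (If $k$ is odd, add a vertex adjacent to all the others and raise $k$ by one.)

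For numbers $d_u,d_{uv}\in[0,1]$, where $u\in U$ and $uv\in\mathcal E$, put
$$\sigma=\sum_{u\in U}d_u,\qquad\Psi(d)=\sum_{uv\in\mathcal E}d_{uv}\bigl(3k(d_u+d_v-1)-2\sigma\bigr),\qquad\theta=k\binom k2-1.$$

**Lemma 3.1.** *If $G$ has a clique of size $k$, then $\Psi(d)=\theta+1$ for some $d$. Otherwise $\Psi(d)\le\theta-1$ for all $d$.*

**Proof.** The indicator of the vertices and edges of a $k$-clique gives $\Psi=\theta+1$.

Suppose that there is no such clique. Since $\Psi$ is affine in each variable separately, it suffices to consider $d$ with entries in $\{0,1\}$. Let the set $\{u:d_u=1\}$ have $j$ vertices and span $\ell$ edges. Only these edges can contribute positive terms, so $\Psi(d)\le\ell\max\{3k-2j,0\}$.

The function $\psi(j)=\binom j2(3k-2j)$ satisfies $\psi(j+1)-\psi(j)=j(3k-3j-1)$. So its maximum over the nonnegative integers is $\psi(k)=\theta+1$, attained only at $j=k$. We have $\ell\le\binom j2$, with strict inequality when $j=k$. Hence $\Psi(d)<\theta+1$. Both sides are even integers, and the lemma follows. □

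**Theorem 3.2.** *Fix a rational number $\kappa>3$. Given a rational M-matrix $A$ with "property c", nullity two and $\|AA^{\#}\|\le\kappa$, it is coNP-complete to decide whether $A$ is a $P_\dagger$-matrix. This remains true under either of the following further restrictions:*

(a) *$A$ is upper triangular, with integer entries bounded in absolute value by a polynomial in its order.*
(b) *$A$ is the Laplacian of a simple digraph.*

**Proof.** A matrix $A$ fails to be a $P_\dagger$-matrix exactly when, for some signs $\epsilon_i=\pm1$, the linear system
$$x\in R(A^T),\qquad\epsilon_ix_i\ge0\ge\epsilon_i(Ax)_i\ \text{ for all }i,\qquad\sum_i\epsilon_ix_i=1$$
is feasible. So the problem is in coNP. For hardness, we construct a network whose matrices are $P_\dagger$-matrices exactly when $G$ has no $k$-clique.

*Step 1: Constants.* Fix a positive rational $\lambda$ such that $\mu=\lambda^2$ satisfies
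$$8<\mu<\min\{9,\kappa^2-1\}.$$
Write $\mu=2r/\tau$ with positive integers $r$ and $\tau$, so that $r>4\tau$. Put $\omega=r-\tau$. These numbers depend only on $\kappa$. Let
$$n=|U|,\qquad p=p_0n^2,\qquad L=3kp^2,\qquad H=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},$$
where the integer $p_0$, which also depends only on $\kappa$, is chosen in Step 3.

*Step 2: Encoding the graph.* The nodes are the sinks $t_1,t_2$, two sources $s_1,s_2$, and the *inner* nodes. The inner nodes are $g_1$, $g_2$, the elements of $U$ and the elements of $\mathcal E$. For $u\in U$, $uv\in\mathcal E$ and $i=1,2$, introduce the following arcs.

| Arc | Weight |
|---|---|
| $u\to t_1$ and $g_i\to t_i$ | $1$ |
| $uv\to u$, $uv\to v$ and $s_i\to u$ | $\omega p$ |
| $uv\to t_1$ | $\omega p(2p-1)$ |
| $uv\to t_2$ | $2\omega p^2$ |
| $s_2\to uv$ | $3k\omega(4p+1)$ |

Then
$$f_u(d)=(d_u,0),\qquad f_{uv}(d)=\frac{d_{uv}}{4p+1}\,(d_u+d_v+2p-1,\ 2p).$$
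Consequently $\sum_{j\in U\cup\mathcal E}w_{s_ij}f_j(d)$ is the $i$th row of $\omega Y(d)$, where
$$Y(d)=\begin{pmatrix}p\sigma&0\\p\sigma+3k\sum_{uv}d_{uv}(d_u+d_v+2p-1)&\ 6kp\sum_{uv}d_{uv}\end{pmatrix}.$$
Put
$$Z_0=\begin{pmatrix}L&L\\L-\theta&L\end{pmatrix},\qquad Z(d)=Z_0+Y(d).$$
Expanding the determinant and using $6kp^2=2L$ gives
$$\det Z(d)=L\,(\theta-\Psi(d)).\tag{3.6}$$

*Step 3: The remaining arcs.* Let $z_1=Z_{12}(e)=L$ and $z_2=Z_{21}(e)$. Add arcs $s_i\to t_j$ of weight $b_{ij}$ and arcs $s_i\to g_i$ of weight $\gamma_i$, where
$$B=(b_{ij})=\omega Z_0-\tau\begin{pmatrix}3z_1&-z_1\\-z_2&3z_2\end{pmatrix},\qquad\gamma_i=3rz_i-b_{ii}-\omega Y_{ii}(e).$$

These are integers, and we check that they can be made positive. The number $\theta$ and the entries of $Y(e)$ lie between $0$ and $6kpn^2=2L/p_0$. So, as $p_0\to\infty$ and uniformly in $G$ and $k$,
$$z_i/L\to1,\qquad b_{ii}/L\to r-4\tau,\qquad b_{12}/L,\ b_{21}/L\to r,\qquad\gamma_i/L\to2r+4\tau.$$
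All these limits are positive. Fix $p_0$ so large that all the $z_i$, $b_{ij}$ and $\gamma_i$ are positive.

Now $\sum_jw_{s_ij}f_j(d)$ is the $i$th row of
$$W(d)=B+\omega Y(d)+\operatorname{diag}(\gamma_1d_{g_1},\gamma_2d_{g_2}).$$
The $i$th row of $W(e)$ has diagonal entry $3rz_i$ and off-diagonal entry $\omega z_i+\tau z_i=rz_i$. The entries of each $h_j$ sum to $1$, so the sum of this row is $\delta_{s_i}$. Thus $\delta_{s_i}=4rz_i$.

Let $\Theta=\operatorname{diag}(4rz_1,4rz_2)$, and let $F(d)$ be the matrix with rows $f_{s_1}(d)$ and $f_{s_2}(d)$. Then
$$F(d)=\operatorname{diag}(d_{s_1},d_{s_2})\,\Theta^{-1}W(d),\qquad F(e)=H.$$
The definition of $B$ says that $B=\omega Z_0-\mu^{-1}\Theta H^{-1}$. Hence, when $d_{s_1}=d_{s_2}=1$,
$$I+\mu HF(d)=\mu H\Theta^{-1}\bigl(\omega Z(d)+\operatorname{diag}(\gamma_1d_{g_1},\gamma_2d_{g_2})\bigr).\tag{3.7}$$

*Step 4: The masses.* All arcs entering a given inner node have the same weight. For (b), take this weight as the mass of the node. For (a), give each inner node mass $1$. In either case let $M$ be the total mass of the inner nodes.

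Give each sink mass $m_0=\nu^2$ and each source mass $\mu m_0=(\lambda\nu)^2$. Here $\nu$ is the least positive integer such that $\lambda\nu$ is an integer, $m_0$ exceeds all the weights, and
$$\eta:=\frac M{m_0}\le\min\Bigl\{\kappa^2-1-\mu,\ \frac1{22\det\Theta}\Bigr\}.$$
All weights and masses are bounded by a polynomial in $n$.

For (b), condition (2.3) holds, and we let $A$ be the Laplacian matrix of the network. For (a), we let $A$ be $\nu$ times its triangular matrix. This has integer entries, because $\sqrt{m_j}\in\{1,\nu\}$ at the head $j$ of every arc. The factor $\nu$ affects neither $AA^{\#}$ nor the $P_\dagger$-property. In both cases $A$ can be written down in polynomial time. By Lemma 2.3, it is an M-matrix with "property c" and nullity two.

Separating the contributions of the sinks, the sources and the inner nodes, and using $H^T=H$, we have
$$\Gamma(d)=\Gamma_0(d)+X(d),\qquad\Gamma_0(d)=I+\mu HF(d),$$
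where the entries of $X(d)$ lie in $[0,\eta]$ and $\|X(e)\|\le\eta$. Since $\|H\|=1$, Lemma 2.3(b) and (2.2) give
$$\|AA^{\#}\|^2=\|\Gamma(e)\|\le1+\mu+\eta\le\kappa^2.$$

The entries of $\Gamma_0(d)$ lie in $[0,10]$. So adding $X(d)$ increases each of the two products in the determinant by an amount between $0$ and $20\eta+\eta^2$. Therefore
$$|\det\Gamma(d)-\det\Gamma_0(d)|\le21\eta<\frac1{\det\Theta}.\tag{3.8}$$

*Step 5: Correctness.* Note that $\det(\mu H)=\mu^2/2>1$.

Suppose that $G$ has a $k$-clique. Choose $d$ with $\Psi(d)=\theta+1$, $d_{g_1}=d_{g_2}=0$ and $d_{s_1}=d_{s_2}=1$. By (3.6) and (3.7), $\det\Gamma_0(d)\le-1/\det\Theta$. Then $\det\Gamma(d)<0$ by (3.8). By Lemma 2.3(c), $A$ is not a $P_\dagger$-matrix.

Suppose that $G$ has no $k$-clique. By Lemma 3.1 and (3.6), $\det Z(d)\ge L$ for all $d$. The diagonal entries of $\omega Z(d)$ are positive, so adding a nonnegative diagonal matrix does not decrease its determinant. By (3.7),
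$$\det\Gamma_0(d)\ge\frac1{\det\Theta}\tag{3.9}$$
whenever $d_{s_1}=d_{s_2}=1$.

If $d_{s_1}=0$ or $d_{s_2}=0$, then $F(d)$ has rank at most one, and
$$\det\Gamma_0(d)=1+\mu\operatorname{tr}(HF(d))\ge1.$$
Since $\det\Gamma_0(d)$ is affine in each of $d_{s_1}$ and $d_{s_2}$ separately, (3.9) holds for all $d$. By (3.8), $\det\Gamma(d)>0$ for all $d$. By Lemma 2.3(c), $A$ is a $P_\dagger$-matrix. □

The two main theorems combine as follows.

**Corollary 3.3.** *Fix a rational $\kappa\ge1$, and consider the rational Z-matrices $A$ for which $A^{\#}$ exists and $\|AA^{\#}\|\le\kappa$. In this class, recognition of $P_\dagger$-matrices is possible in polynomial time if $\kappa\le3$, and is coNP-complete if $\kappa>3$.*

**Proof.** For $\kappa\le3$, Theorem 3.1 reduces the question to whether $A$ is an M-matrix. A Z-matrix is an M-matrix exactly when it has no negative real eigenvalue. This can be decided from the characteristic polynomial in polynomial time. For $\kappa>3$, apply Theorem 3.2. □

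**Remark 3.3.** Several classical characterizations of invertible M-matrices assert the existence of a witness, such as a vector $x>0$ with $Ax>0$. Unless $\mathrm{NP}=\mathrm{coNP}$, Theorem 3.2 excludes every such characterization of the $P_\dagger$-property of Z-matrices in which the witness has polynomial size and can be checked in polynomial time.

By Lemma 2.3(a), all the matrices produced by the reduction are $P_{\#}$-matrices. They therefore satisfy all six conditions in Theorem 3.1 of [5]. The difficulty comes entirely from replacing $R(A)$ by $R(A^T)$.

**Remark 3.4.** The construction also shows that the constant $9$ in Corollary 3.2 cannot be increased. Let $A$ be the Laplacian obtained from a graph with a $k$-clique, and let $P=I-A/\max_ia_{ii}$. Then $P$ is a transition matrix, and $I-P$ is not a $P_\dagger$-matrix. A column of $E$ indexed by a vertex of $V_{t_j}$ has sum
$$\frac1{m_0}\sum_im_i(h_i)_j\le1+\mu+\eta\le\kappa^2,$$
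and the other columns are zero. So each entry of $\pi$ is at most $\kappa^2$ divided by the number of states, and $\kappa>3$ is arbitrary.
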